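# When Do Skill Premia Create Gender Gaps? Asymmetric Equilibria in a Marriage Market with General Investment Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** I revisit the two-skill marriage market of Kuvalekar (2026). Under his condition that skilled agents accept every partner, and apart from knife-edge cases, I find all equilibria, mixed ones included, for every cost density $f$ with $f^{-1/2}$ convex. There are at most three mirror pairs of asymmetric equilibria. One exists if and only if a symmetric equilibrium is fragile or an explicit tipping condition holds, and payoffs need not be submodular. For every other continuous positive density, the classification fails at some payoffs and fixed cost. When investments are strategic substitutes, I also prove global convergence and, for log-concave costs and equal payoff increments, an exact threshold in the skill premium. Finally, I compute the largest gender gap at high wages whenever costs have a finite mean.

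## 1. Introduction

A skill may be worth less to someone whose future spouse is likely to have it. Men and women who are alike in every respect can therefore end up investing very differently. Exactly when does this happen, and how large is the resulting gap?

Kuvalekar (2026) poses this problem in a search model with non-transferable utility. He assumes uniformly distributed costs, submodular payoffs, and frictions large enough that skilled agents accept everyone. He shows that, off a knife-edge, an asymmetric equilibrium in which all meetings end in marriage puts one gender at a corner, and that the symmetric all-match equilibrium beside it is fragile. Under four further conditions, an asymmetric equilibrium exists at high wages. He sets aside asymmetric equilibria in which unskilled agents turn one another down.

My main result, Proposition 1, describes the whole equilibrium set. It keeps his condition on frictions and excludes two knife-edges. It drops submodularity, allows rejection and randomization, and covers every cost density $f$ with $f^{-1/2}$ convex, hence every log-concave density. Up to relabeling the genders, there are at most three asymmetric equilibria, and I give a necessary and sufficient condition for each. Proposition 2 shows that, once a fixed cost of investing is allowed, the class of densities cannot be enlarged.

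The classification reveals a second source of asymmetry. When enough men are skilled, unskilled women stop accepting unskilled men. Remaining unskilled then becomes worse for a man, so more men invest. Rejection can sustain a gender gap when the symmetric equilibrium is not fragile, and even when payoffs are strictly supermodular. Proposition 3 gives the exact payoff condition that replaces submodularity.

Two further results assume that the two genders' investments are strategic substitutes. Proposition 4 takes log-concave costs, high enough that the costliest types would not invest if sure of a skilled spouse. It raises the payoffs of all households with a skilled member by a common amount, and finds a single threshold separating the economies with an asymmetric equilibrium from those without. Proposition 5 shows, in the setting of Proposition 1, that gradual adjustment always converges. If the symmetric equilibrium is fragile and unskilled agents are not indifferent about marrying each other there, any initial gap leads to an asymmetric equilibrium.

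Proposition 6 turns to high wages and needs only the basic ranking of payoffs. If costs have a finite mean, the largest equilibrium gap approaches the share of people who would not invest if sure of a skilled spouse. If costs have a sufficiently heavy tail, the gap vanishes.

Section 2 reviews earlier work and Section 3 presents the model. Sections 4–6 treat structure, selection and wages, and Section 7 concludes. All proofs are in the appendix.

## 2. Related Literature

The closest paper is Kuvalekar (2026). The model, the equilibrium concept, the household game and the idea of applying the fragility test of Onuchic and Ray (2023) to this market are his. The search stage belongs to the tradition of Burdett and Coles (1997). Francois (1998) and Hadfield (1999) derive gender differences from symmetric primitives in other settings. In a labor market with exogenous skills, Gu and Norman (2020) obtain group inequality from acceptance decisions, which is related in spirit to the rejection effect here.

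It is well known that a best-response slope below $-1$ at a symmetric equilibrium produces asymmetric equilibria; see Amir, Garcia and Knauff (2010) and Hefti (2017) on symmetry breaking. My concern is the converse and the number of equilibria. Moreover, a gender's best response here jumps as its own investment rate changes the other side's acceptance rule.

Convexity of $f^{-1/2}$ says that the cost distribution has a nonpositive Schwarzian derivative. Using that property to limit periodic orbits goes back to Allwright (1978) and Singer (1978). Lemma 2 adapts their idea to maps with flat pieces, and the chord inequality (A.2) is standard in that literature. Ewerhart (2013) uses the same density condition to obtain monotone virtual values. The Lyapunov function behind Proposition 5 is in the style of Hopfield (1984).

## 3. Model

There are unit masses of men and women, with types uniform on $[0,1]$. Before searching, an agent of type $x$ either pays $C(x)$ to become skilled ($H$) or stays unskilled ($L$) for free. Costs have distribution function $F=C^{-1}$. Its support has endpoints $0\le \underline c<\bar c\le\infty$, and its density $f$ is continuous and positive on $(\underline c,\bar c)$.

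Singles earn nothing, discount at rate $r>0$, and meet a random member of the other side at rate $\lambda>0$. A marriage needs the consent of both. A couple leaves the market and is replaced by two newborns of the same types. An agent of skill $s$ who marries one of skill $s'$ receives $\phi(s,s')$. Write
$$a=\phi(H,H),\quad b=\phi(H,L),\quad d=\phi(L,H),\quad e=\phi(L,L).$$

**Assumption 1.** $a\ge b\ge d\ge e>0$.

I use the abbreviations
$$k=\frac r\lambda,\quad \rho=\frac1{1+k},\quad m=a-b,\quad \eta=d-e,\quad \Delta=m-\eta,\quad \omega=\rho(a-d).$$
Payoffs are submodular when $\Delta\le0$. The number $\omega$ is the return to skill when everyone on the other side is skilled.

### 3.1 Discussion of the model

Kuvalekar (2026) takes $C(x)=x+c$. I work mostly with a much larger class.

**Definition 1.** $F$ is *regular* if $f^{-1/2}$ is convex on $(\underline c,\bar c)$.

Log-concave densities are regular, as are Pareto distributions with index at least one. Two conditions on payoffs will appear:
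$$m<kb, \tag{$\star$}$$
$$m\le\eta\quad\text{and}\quad m\le\rho kd. \tag{M}$$
Condition $(\star)$ is Kuvalekar's and makes skilled agents accept everyone. Condition (M) implies $(\star)$. It makes the return to skill nonincreasing in the other side's skilled share, so that investments are strategic substitutes.

### 3.2 Equilibrium

In a stationary equilibrium, investment is optimal and nobody rejects a skilled partner. An agent accepts an unskilled partner if the match payoff exceeds the value of search, rejects if it falls short, and may randomize if the two are equal. This rule applies to each gender and skill, on or off the equilibrium path.

Investment follows a cutoff rule, so I identify an equilibrium with the skilled shares $(x,y)$ of men and women. Its mirror image $(y,x)$ is also an equilibrium, and I take $x\ge y$. Unlike Kuvalekar, I do not require that everyone eventually marry. Under $(\star)$ that requirement would only delete equilibria with $y=0$, $x<1$ and no marriages between the unskilled.

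## 4. Analysis

### Best responses

Maintain $(\star)$. If unskilled agents marry each other (*all-match*, AM), the return to skill against a pool with skilled share $y$ is
$$R_A(y)=\omega-\rho\Delta(1-y). \tag{1}$$
If they never do (*semi-assortative*, SA), it is
$$R_S(y)=\omega+\rho(1-y)\Big(\frac{kd}{k+y}-m\Big)=\rho b-d+\rho my+\frac{kd}{k+y}. \tag{2}$$
The corresponding investment rates are $T_\sigma=F\circ R_\sigma$ for $\sigma\in\{A,S\}$.

An unskilled agent is indifferent about an unskilled partner when the other side's skilled share is
$$q=ke/\eta\qquad(q=\infty\text{ if }\eta=0).$$

**Lemma 1.** *Maintain $(\star)$. Then $R_A\le R_S$ below $q$ and $R_A\ge R_S$ above $q$, with equality at $q$. If $q\le1$, put $w=T_A(q)=T_S(q)$. A pair $x\ge y$ is an equilibrium if and only if it is of one of three kinds:*

- *AM: $x<q$, $\;x=T_A(y)$ and $y=T_A(x)$;*
- *boundary: $x=q$, $\;y=w$ and $T_A(w)\le q\le T_S(w)$;*
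- *SA: $x>q$, $\;x=T_S(y)$ and $y=T_S(x)$.*

Only the larger share matters for the regime, because one refusal blocks a marriage. At a boundary equilibrium, unskilled women are indifferent and may randomize.

### Equilibrium structure

Let $p_\sigma$ be the smallest fixed point of $T_\sigma$. Put $\kappa_\sigma=-T_\sigma'(p_\sigma)$ if $0<p_\sigma<1$, and $\kappa_\sigma=0$ otherwise.

**Proposition 1 (Equilibrium structure).** *Maintain $(\star)$ and let $F$ be regular. Suppose that $\kappa_A\ne1$ and, if $q<1$, that $\kappa_S\ne1$.*

1. *The symmetric equilibria are the fixed points of $T_0=\min\{T_A,T_S\}$. One exists, and it is unique under (M).*

2. *There is at most one equilibrium with $x>y$ of each kind.*

   *(a) The AM one exists if and only if $\kappa_A>1$ and either $q>1$ or $\max\{w,T_A(w)\}<q$.*

   *(b) The boundary one exists if and only if $q\le1$, $w<q$ and $T_A(w)\le q\le T_S(w)$.*

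   *(c) The SA one exists if and only if $q<1$ and either $w<q<T_S(w)$, or both $q\le p_S$ and $\kappa_S>1$.*

3. *An asymmetric equilibrium exists if and only if at least one of the following holds:*
$$[\kappa_A>1\text{ and }p_A<q]\quad\text{or}\quad[\kappa_S>1\text{ and }p_S\ge q]; \tag{Slope}$$
$$q\le1\quad\text{and}\quad w<q\le T_S(w). \tag{Tipping}$$

(Tipping) is a two-step test. Give men just enough skill that unskilled women are willing to hold out, and let women respond. The test is passed if women then invest less than men, and men facing rejection would invest at least at that level.

When $C(x)=x+c$ and $p_A$ is interior, $\kappa_A=-\rho\Delta$, so $\kappa_A=1$ is Kuvalekar's knife-edge. Even with these costs, asymmetric SA equilibria need not be at a corner. Subtracting the two indifference conditions and substituting back shows that an interior one solves
$$(k+x)(k+y)=\frac{kd}{1+\rho m},\qquad \rho m(x+y)=c+d-\rho b-k(1+\rho m).$$
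The following examples all use $C(x)=x+c$.

**Example 1 (The bound is attained).** Let $r=\lambda$, $c=2$ and $(a,b,d,e)=(8,8,7,3)$. Then $q=3/4$, $R_A(y)=5/2-2y$ and $R_S(y)=7/(1+y)-3$. There are seven equilibria: $(1/6,1/6)$, and $(1/2,0)$, $(3/4,0)$, $(1,0)$ with their mirror images.

**Example 2 (Tipping alone).** Take the payoffs $(5.3547,\,5.2114,\,4.8495,\,3.4085)$ and $c=0.25$ from Kuvalekar's household example at the lower wage, but let $\lambda=3r$. Then $\kappa_A\approx0.973$, $q\approx0.788$, $w\approx0.335$ and $T_S(w)=1$. There is a boundary equilibrium near $(0.788,0.335)$ and an SA equilibrium near $(1,0.129)$.

Thus $1+\rho\Delta>0$, the uniqueness condition in his Proposition 5, excludes asymmetric AM equilibria but not the other kinds. His test for full investment treats a man who stays unskilled as acceptable to unskilled women. When $q<1$, they reject him.

**Example 3 (Supermodular payoffs).** Let $r=\lambda$, $c=8.3$ and $(a,b,d,e)=(38,20,18,1)$. Then $(\star)$ holds, $\Delta=1$ and $q=1/17$. Since $R_S(1/5)=8.8$ and $R_S(1/2)=8.5$, the pair $(1/2,1/5)$ is an equilibrium, and everyone in it marries.

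Lowering $a$ to $37$ gives $\Delta=0$, $T_0(0)=T_0(1)=1$ and $T_0(1/2)=0$. So submodularity alone would not deliver uniqueness in part 1.

Regularity is exactly the condition that the classification needs.

**Proposition 2 (Regularity is necessary).** *Fix $r,\lambda$ and suppose $F$ is not regular. There are a constant $c>0$ and payoffs satisfying Assumption 1, (M) and $q>1$ with the following property. When $c$ is added to every type's cost, $\kappa_A<1$ and yet there are at least two AM equilibria with $x>y$.*

This applies, for instance, to quadratic costs $C(x)=x^2$. The next result determines how much supermodularity is compatible with a gender gap.

**Proposition 3 (Payoffs that allow asymmetry).** *Maintain $(\star)$. If $q>1$, some cost distribution yields an asymmetric equilibrium if and only if $\Delta<0$. If $q<1$, one does if and only if $\Delta<\lambda\eta/r$. In both cases it can be taken to be uniform on an interval.*

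### Rising skill premia

Consider the payoffs $(a+\tau,b+\tau,d+\tau,e)$ for $\tau\ge0$. This is how the skilled wage moves payoffs in Kuvalekar's logarithmic example once mixed couples fully specialize. Along this path $\omega$ is constant.

**Proposition 4 (An exact threshold).** *Let $f$ be log-concave, let (M) hold at $\tau=0$, and let $F(\omega)<1$. There is $\tau^*\in[0,\infty)$ such that an asymmetric equilibrium exists for every $\tau>\tau^*$ and for no $\tau<\tau^*$.*

As the premium rises, an asymmetric equilibrium may change kind, but asymmetry never ceases to be possible.

## 5. Equilibrium Selection

### The notion of fragility

Let $\Theta(x,y)=(T_\sigma(y),T_\sigma(x))$, where $\sigma=A$ if $\max\{x,y\}<q$ and $\sigma=S$ otherwise.

**Definition 2.** An equilibrium $(x,y)$ other than $(0,0)$ and $(1,1)$ is *fragile* if, for some $\zeta>0$ and all small feasible $\epsilon\ne0$,
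$$\frac{\Theta_1(x+\epsilon,y-\epsilon)-x}{\epsilon}\ge1+\zeta,\qquad \frac{y-\Theta_2(x+\epsilon,y-\epsilon)}{\epsilon}\ge1+\zeta .$$

Kuvalekar states the test with absolute values. I keep the signs, so that a perturbation must be amplified in its own direction. The two versions agree for AM equilibria with $\Delta\le0$.

Fragility concerns one round of responses. To see where the economy ends up, let the shares adjust gradually. Write $R(y,\mu)$ for the return to skill when a meeting between unskilled agents ends in marriage with probability $\mu$. A *path* is an absolutely continuous solution of
$$\dot x=F(R(y,\mu))-x,\qquad \dot y=F(R(x,\mu))-y. \tag{3}$$
At each time, $\mu=1$ if $\max\{x,y\}<q$, $\mu=0$ if $\max\{x,y\}>q$, and $\mu\in[0,1]$ is arbitrary otherwise.

**Proposition 5 (Local and global selection).** *Adopt the hypotheses of Proposition 1.*

1. *(Slope) holds if and only if some symmetric equilibrium is fragile. It holds whenever an asymmetric AM equilibrium exists. Asymmetric AM and SA equilibria are never fragile.*
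2. *Under (M), every path converges to an equilibrium. If the symmetric equilibrium $(p,p)$ is fragile and $p\ne q$, every path starting with $x>y$ converges to an equilibrium with $x>y$.*

## 6. Household Production and High Wages

In Kuvalekar's household game, spouses with wages $t_1,t_2$ choose market hours $n_1,n_2\in[0,1]$. Spouse $i$ receives
$$\psi(t_1n_1+t_2n_2,\;2-n_1-n_2)-\chi(1-n_i),$$
where $\psi$ is increasing and unbounded in income, and $\chi$ is bounded. The equilibrium utilities are the match payoffs.

Fix the unskilled wage and let the skilled wage $t$ grow. Then $e$ is constant and, as he observes, $d(t)\to\infty$: the skilled spouse can secure $\psi(t/2,1/2)-\chi(1/2)$, and the spouses' payoffs differ by a bounded amount. I use nothing else about the game.

Let $\Gamma(t)$ be the supremum of $|x-y|$ over equilibria, with $\Gamma(t)=0$ if none is asymmetric.

**Proposition 6 (The gap at high wages).** *Let payoffs satisfy Assumption 1, with $e$ fixed and $d(t)\to\infty$. Condition $(\star)$ is not assumed.*

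1. *If $z(1-F(z))\to0$ as $z\to\infty$, in particular if costs have a finite mean, then*
$$\Gamma(t)=1-F(\omega(t))+o(1).$$
2. *If $z(1-F(z))\to\infty$, then $\Gamma(t)\to0$.*
3. *Suppose $F$ is regular, $z(1-F(z))\to0$ and $\limsup\omega(t)<\bar c$. For all large $t$ there are exactly three equilibria: a fragile symmetric one and a mirror pair of SA equilibria. Every path with an initial gap converges to the member of the pair in which the same gender leads.*

With thin-tailed costs, then, a lasting gap depends on the gain $a-d$ from being the second skilled member of a household. If that gain eventually covers everyone's cost, the gap closes.

## 7. Conclusion

When skilled agents accept everyone and costs are regular, gender gaps have exactly two sources, knife-edges aside. A symmetric equilibrium may be fragile, or one gender's investment may tip the other into rejecting unskilled partners. An analysis confined to all-match equilibria sees only the first.

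Two questions remain open. I have not classified equilibria when $(\star)$ fails, and the single threshold is proved only for equal payoff increments. Along other paths, Proposition 1 must be applied wage by wage.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Suppose an agent of skill $s$ faces skilled share $y$ and marries the skilled and unskilled people he meets with probabilities $\alpha$ and $\mu$. His value solves
$$kV=\alpha y(\phi(s,H)-V)+\mu(1-y)(\phi(s,L)-V).$$
Hence
$$V-\phi(s,L)=\frac{\alpha y\,[\phi(s,H)-\phi(s,L)]-k\phi(s,L)}{k+\alpha y+\mu(1-y)}. \tag{A.1}$$
The sign does not depend on $\mu$.

For a skilled agent the numerator is $my-kb<0$, so he accepts everyone. Thus $\alpha=1$ for the unskilled too, and their numerator is $\eta y-ke$. They accept an unskilled partner if $y<q$, reject if $y>q$, and are indifferent if $y=q$.

For the unskilled, $\mu$ is the product of the two sides' acceptance probabilities. With $x\ge y$, it is $1$ if $x<q$, $0$ if $x>q$, and arbitrary if $x=q$. The return to skill is
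$$R(y,\mu)=\rho(b+my)-e-\frac{\eta y-ke}{k+y+\mu(1-y)}.$$
This equals (1) at $\mu=1$ and (2) at $\mu=0$. As a function of $\mu$ it is continuous, nonincreasing if $y<q$, constant if $y=q$, and nondecreasing if $y>q$. Optimal investment means $x=F(R(y,\mu))$ and $y=F(R(x,\mu))$. The lemma follows. ∎

### A.2 Cycles of the best response

Let $F$ be regular and put $g=f^{-1/2}$. Being convex, $g$ has a limit in $[0,\infty]$ at each end of the support. At a finite endpoint the limit is not zero, since $g$ would then be at most a multiple of the distance to that endpoint and $f$ would not be integrable. At an infinite endpoint, integrability forces $g\to\infty$.

So $f$ is bounded and extends continuously to finite endpoints. Set $f=0$ outside the closed support. Then $F$ is Lipschitz, and each one-sided derivative of $F$ at any $z$ equals $f(z)$ or $0$.

Fix $\sigma$ and drop it from the notation. A *cycle* is a pair $x>y$ with $T(x)=y$ and $T(y)=x$. Put
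$$D(z)=T(T(z))-z,\qquad \Pi=R'(x)R'(y)f(R(x))f(R(y)).$$

**Lemma 2.** *Let $F$ be regular.*

*(i) If $T(z)<z\le T(T(z))$, there is a cycle with $x\ge z$. If the second inequality is strict, there is one with $x>z$.*

*(ii) If $\kappa<1$, there is no cycle. If $\kappa>1$, there is exactly one. It satisfies $y<p<x$ and $\Pi<1$, and $T(z)<z<T(T(z))$ for all $z\in(p,x)$.*

*Proof.* (i) If $D(z)=0$, take $(z,T(z))$. Otherwise $D(z)>0\ge D(1)$, and we let $x$ be the first zero of $D$ above $z$. There is no fixed point of $T$ in $[z,x)$, so $T(s)<s$ there. If $T(x)=x$, then $T(s)\in[z,s)$ for $s$ just below $x$. This gives $D(s)<0$, a contradiction. So $T(x)<x$, and $(x,T(x))$ is a cycle.

(ii) Assume $\kappa\ne1$.

**Step 1: Location.** Let $(x,y)$ be a cycle. Since $R$ is convex and $R(y)>R(x)$, we have $R'<0$ on $[0,y]$. Thus $T\ge x$ on $[0,y]$, and the intermediate value theorem gives $y<p<x$. As $T(p)>T(x)$, convexity also gives $R'(p)<0$. Hence $\kappa>0$.

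**Step 2: Two chord inequalities.** Take $u<v$ with $f(u),f(v)>0$. On $[u,v]$, $g$ lies below its chord $\ell$, so
$$F(v)-F(u)\ge\int_u^v\ell^{-2}=(v-u)\sqrt{f(u)f(v)}. \tag{A.2}$$
Equality requires $g=\ell$, in which case $F$ is fractional linear on $[u,v]$.

Next, $R(z)$ is a constant plus $\beta z+\gamma/(k+z)$, where $(\beta,\gamma)$ is $(\rho\Delta,0)$ or $(\rho m,kd)$. In both cases $\beta\gamma\ge0$. Expanding gives
$$R'(x)R'(y)=\Big(\frac{R(x)-R(y)}{x-y}\Big)^2-\beta\gamma\Big(\frac1{k+x}-\frac1{k+y}\Big)^2. \tag{A.3}$$
If $\beta\gamma=0$, then $R$ is fractional linear.

**Step 3: Every cycle has $\Pi<1$.** We may assume $\Pi>0$. By (A.2) and (A.3),
$$\Pi\le\Big(\frac{T(x)-T(y)}{x-y}\Big)^2=1.$$
Equality would make $T$ fractional linear on $[y,x]$. Then $T\circ T$ fixes the three points $y,p,x$ and is the identity there. This gives $\kappa^2=1$, contradicting $0<\kappa\ne1$.

**Step 4: Counting.** Since $T(z)>z$ on $[0,p)$, the zeros of $D$ in $[0,p)$ are exactly the lower points of cycles. At such a zero, each one-sided derivative of $D$ is $\Pi-1$ or $-1$, hence negative.

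So $D<0$ just to the right of a zero $y$. A next zero in $(y,p)$ would have a nonnegative left derivative, which is impossible. Hence there is at most one cycle. If there is one, then $D<0$ on $(y,p)$, so $D'(p)=\kappa^2-1\ge0$ and $\kappa>1$. Conversely, if $\kappa>1$, then $D<0$ just left of $p$ while $D(0)\ge0$, so a cycle exists.

Finally, let $z\in(p,x)$. Convexity of $R$ gives $T(z)\le\max\{T(p),T(x)\}=p<z$. Thus $D(z)=0$ would produce a second cycle. As $D'(p)>0$, we have $D>0$ on $(p,x)$. ∎

### A.3 Proof of Proposition 1

**Part 1.** By Lemma 1, $T_0$ equals $T_A$ below $q$ and $T_S$ above $q$, and its fixed points are the symmetric equilibria. It is continuous, so a fixed point exists. Under (M), $R_A'=\rho\Delta\le0$ and $R_S'\le\rho m-\rho^2kd\le0$. Then $T_0$ is nonincreasing and its fixed point is unique.

**Part 2.** Statement (b) is Lemma 1. The asymmetric AM equilibria are the cycles of $T_A$ with $x<q$. The asymmetric SA equilibria are the cycles of $T_S$ with $x>q$, which requires $q<1$. By Lemma 2, the relevant map has a cycle exactly when $\kappa_\sigma>1$, and then only one. Call its upper point $x_\sigma$.

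For (a), let $\kappa_A>1$, so that $T_A$ is nonincreasing. If $q>1$, then $x_A<q$. If $q\le1$, there are three cases.

- If $q\le p_A$, then $w\ge q$.
- If $p_A<q\le x_A$, then $T_A(w)\ge q$ by Lemma 2(ii).
- If $q>x_A$, then $w<q$, and $T_A(w)<q$ by Lemma 2(i) and uniqueness of the cycle.

This proves (a).

For (c), suppose $x_S>q$. Then $\kappa_S>1$, and either $q\le p_S$ or $q\in(p_S,x_S)$. In the latter case Lemma 2(ii) gives $w<q<T_S(w)$. Conversely, $w<q<T_S(w)$ gives a cycle with $x>q$ by Lemma 2(i). If instead $q\le p_S$ and $\kappa_S>1$, then $x_S>p_S\ge q$.

**Part 3.** An asymmetric AM equilibrium gives $\kappa_A>1$ and $p_A<x_A<q$, hence (Slope). The conditions in (b) and (c) each imply (Slope) or (Tipping).

Conversely, any cycle of $T_S$ with $x\ge q$ is an equilibrium. (Tipping) produces one by Lemma 2(i), and the second case of (Slope) produces one by Lemma 2(ii). In the first case of (Slope), $T_A$ has a cycle. If $x_A<q$, it is an equilibrium. Otherwise $p_A<q\le x_A$, so $w<q\le T_A(w)\le T_S(w)$, which is (Tipping). This converse does not use the knife-edge exclusions. ∎

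### A.4 Proof of Proposition 2

As $g=f^{-1/2}$ is not convex, it exceeds its chord somewhere on an interval $[u,v]\subset(\underline c,\bar c)$. Let $z_0\in(u,v)$ be the largest maximizer of the excess. Shifting the chord up gives an affine $\ell$ with $\ell(z_0)=g(z_0)$, $g\le\ell$ on $[u,v]$, and $g<\ell$ on $(z_0,v]$.

Put $p=F(z_0)$ and $\tilde F(z)=p+\int_{z_0}^z\ell^{-2}$. Then $\tilde F$ is fractional linear, $F\le\tilde F$ on $[u,z_0]$, and $F>\tilde F$ on $(z_0,v]$.

Let $T(y)=F(z_0-B(y-p))$, and first take $B=1/f(z_0)$. The fractional linear map $I(y)=\tilde F(z_0-B(y-p))$ fixes $p$ with slope $-1$, so it is an involution. For $y$ slightly below $p$ we have $T(y)>I(y)>p$, and hence
$$T(T(y))<T(I(y))\le I(I(y))=y.$$

Fix such a $y$ and lower $B$ slightly. Then $D(y)<0$ still holds, while $\kappa=Bf(z_0)\in(0,1)$ makes $D>0$ just left of $p$. As $D(0)\ge0$, there are zeros of $D$ in both $[0,y)$ and $(y,p)$. These give two cycles.

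To realize $T$ as a best response, set
$$c=B,\quad \eta=B/\rho,\quad e>\eta/k,\quad d=e+\eta,\quad a=b=d+(z_0+Bp)/\rho .$$
Assumption 1, (M) and $q>1$ hold, and $R_A(y)-c=z_0-B(y-p)$. Both cycles are therefore AM equilibria. ∎

### A.5 Proof of Proposition 3

In an equilibrium with $x>y$, men's return strictly exceeds women's. If $x<q$, this forces $\Delta<0$. If $x\ge q$, women's return is $R_S(x)$ and men's is at most $R_S(y)$. So
$$0<R_S(y)-R_S(x)=(x-y)\Big(\frac{kd}{(k+x)(k+y)}-\rho m\Big).$$
Since $k+q=kd/\eta$, the fraction is at most $\eta/k$. Thus $\rho m<\eta/k$, which is equivalent to $\Delta<\lambda\eta/r$. This proves necessity in both cases.

For sufficiency, if $q>1$ take $\sigma=A$ and $x=1/2$. If $q<1$, take $\sigma=S$ and $x$ slightly above $q$. In both cases $R_\sigma(0)>R_\sigma(x)>0$. For small $y>0$, the affine function with $C(y)=R_\sigma(x)$ and $C(x)=R_\sigma(y)$ is increasing and has $C(0)>0$. With these costs, $(x,y)$ is an equilibrium. ∎

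### A.6 Proof of Proposition 4

A log-concave density has a nondecreasing hazard rate $h=f/(1-F)$ (Bagnoli and Bergstrom, 2005). Along the path, (M) persists and $q$ strictly decreases. For $z<1$, both $R_\sigma(z)$ strictly increase in $\tau$, and
$$\frac{\partial R_S(z)}{\partial\tau}=\theta(z):=\frac{\rho k(1-z)}{k+z}.$$
Since $T_\sigma(1)=F(\omega)<1$, we have $p_\sigma<1$. Each $p_\sigma$ is continuous in $\tau$, and strictly increasing once positive.

**Step 1: Once $\kappa_\sigma\ge1$, it exceeds $1$ at all larger $\tau$.** Let $p=p_\sigma>0$. Using $C(p)=R_\sigma(p)$ to eliminate $\tau$ gives $\kappa_\sigma=h(C(p))N_\sigma(p)$, where
$$N_A(p)=C(p)-\omega,\qquad N_S(p)=\frac{(1+k)(C(p)-\omega)+\rho m(1-p)^2}{k+p}. \tag{A.4}$$
It suffices to show $N_\sigma'>0$ wherever $\kappa_\sigma=1$, for then $\kappa_\sigma$ is strictly increasing near each such point.

This is clear for $N_A$. If $\kappa_S=1$, then $C'(p)=-R_S'(p)$ and $N_S=(1-p)C'(p)$. With $P=\rho(k+p)<1$ and $d$ at its current value,
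$$(k+p)N_S'=(k+p)C'-2\rho m(1-p)=\frac{\rho kd-mP(2-P)}{P}.$$
This is positive by (M), because $P(2-P)<1$.

**Step 2: If $T_S$ has a cycle with upper point $x$ at $\tau_0$, it has one with upper point at least $x$ at every $\tau_1>\tau_0$.** By Lemma 2 and Step 1, $\kappa_S(\tau_1)>1$. This settles the case $p_S(\tau_1)\ge x$.

Otherwise $T_S(x)<x$ throughout $[\tau_0,\tau_1]$. Let $E(\tau)=T_S(T_S(x))-x$, so that $E(\tau_0)=0$. By Lemma 2(i) it suffices to show $E(\tau_1)\ge0$. If $x=1$, this holds because $T_S(1)$ is constant and $T_S$ is nondecreasing in $\tau$.

For $x<1$, I show that the one-sided derivatives of $E$ are positive at each of its zeros in $[\tau_0,\tau_1]$. At a zero, put $y=T_S(x)$. Those derivatives are at least $f(R_S(y))\,\theta(y)(1-Q)$, where $f(R_S(y))>0$ and
$$Q=|R_S'(y)|\,f(R_S(x))\,\frac{\theta(x)}{\theta(y)}.$$
Define
$$X=\rho(k+x),\quad Y=\rho(k+y),\quad \xi=\frac m{\rho kd}\in[0,1],\quad v=\frac{1-y}{1-x}=\frac{1-Y}{1-X}>1.$$
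The integral of $h$ from $R_S(x)$ to $R_S(y)$ is $\ln v$. Monotonicity of $h$ gives
$$f(R_S(x))\le\frac{(1-y)\ln v}{R_S(y)-R_S(x)}.$$
Substituting (2) and $\theta(x)/\theta(y)=Y/(vX)$,
$$Q\le\frac{1-\xi Y^2}{1-\xi XY}\cdot\frac{\ln v}{v-1}\le\frac{1-Y^2}{1-XY}\cdot\frac{\ln v}{v-1}\le\frac{2v}{1+v}\cdot\frac{\ln v}{v-1}<1.$$
The second inequality holds because the first ratio increases in $\xi$. The third reduces to $(X-Y)(1-Y)\ge0$. The last is $2\ln v<v-1/v$. Hence $E>0$ on $(\tau_0,\tau_1]$.

**Step 3: Asymmetry persists.** Let $x>y$ be an equilibrium at $\tau_0$, and let $\tau_1>\tau_0$.

If $x\ge q(\tau_0)$, Lemmas 1 and 2(i) give a cycle of $T_S$ with upper point at least $q(\tau_0)$. Step 2 then gives an asymmetric SA equilibrium at $\tau_1$.

If $x<q(\tau_0)$, then $p_A(\tau_0)<q(\tau_0)$, and $\kappa_A>1$ after $\tau_0$ by Step 1. If still $p_A<q$ at $\tau_1$, then (Slope) holds, and the converse in Part 3 of A.3 applies.

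Otherwise $p_A=q$ at some $\tau\in(\tau_0,\tau_1]$. There $p_S=q$ as well, and $\kappa_S\ge\kappa_A>1$ because $R_S-R_A$ crosses zero downward at $q$. So $T_S$ has a cycle with upper point above $q$, and Step 2 carries it to $\tau_1$.

Let $\tau^*$ be the infimum of the $\tau$ admitting an asymmetric equilibrium. It is finite by Proposition 6(1), whose proof does not use this proposition, since log-concave costs have a finite mean. ∎

### A.7 Proof of Proposition 5

**Part 1.** An interior symmetric equilibrium $p$ is fragile exactly when $T_\sigma'(p)<-1$, with $\sigma=A$ if $p<q$ and $\sigma=S$ otherwise. In that case convexity makes $R_\sigma$ decreasing on $[0,p]$, so $p=p_\sigma$. This gives the equivalence with (Slope). The second claim was shown in A.3.

Near an asymmetric AM or SA equilibrium the regime is constant. Fragility would require one-sided slopes below $-1$ at both $x$ and $y$. Then $\Pi>1$, contradicting Lemma 2.

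**Part 2.** The map $F(R(\cdot,\mu))$ is Lipschitz uniformly in $\mu$. So $|\dot x-\dot y|\le K|x-y|$ for some $K$, and by Gronwall's inequality $x-y$ keeps its sign or stays zero. Take $x\ge y$. Then $\dot y=T_0(x)-y$. For $x\ne q$ we have $\dot x=T_{\sigma(x)}(y)-x$, where $\sigma(x)$ is $A$ below $q$ and $S$ otherwise.

Let $j(x)$ be the length of $\{z\in[0,1]:T_{\sigma(x)}(z)>x\}$. By (M) this set is an initial interval. Hence $(j(x)-y)\dot x\ge0$ almost everywhere; on the set of times where $x=q$, $\dot x=0$ almost everywhere. Define
$$\Lambda(x,y)=\tfrac12y^2-yT_0(x)+\int_0^xj(z)T_0'(z)\,dz .$$
Apply the chain rule for Lipschitz functions of one variable, reading products with $\dot x=0$ as zero. Since $T_0'\le0$, almost everywhere
$$\dot\Lambda=-(T_0(x)-y)^2+T_0'(x)(j(x)-y)\dot x\le-(T_0(x)-y)^2 .$$
As $\Lambda$ is bounded, $T_0(x)-y$ is square integrable over time. It is also Lipschitz in time, so it tends to zero.

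Suppose $\liminf x<\limsup x$. There are finitely many equilibria, so we can choose $\bar x\ne q$ strictly between these limits that is not a cutoff of any equilibrium. The path visits $\bar x$ at arbitrarily late times with $y\le x$, so $T_0(\bar x)\le\bar x$. By Lemma 1,
$$\delta=T_{\sigma(\bar x)}(T_0(\bar x))-\bar x\ne0.$$
At late times when $x$ is near $\bar x$, $\dot x$ has the sign of $\delta$. So $\bar x$ is eventually crossed in only one direction, a contradiction.

The path therefore converges to some $(x^*,T_0(x^*))$. At almost all times, $\dot x+x$ lies between $T_A(y)$ and $T_S(y)$, and it equals $T_{\sigma(x)}(y)$ when $x\ne q$. If the limit violated the conditions of Lemma 1, $\dot x$ would eventually have one sign and stay away from zero. So the limit is an equilibrium.

Finally, near a fragile $(p,p)$ with $p\ne q$,
$$\dot x-\dot y=T_\sigma(y)-T_\sigma(x)-(x-y)\ge\zeta(x-y)$$
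for some $\zeta>0$. A path with $x>y$ cannot converge there. The symmetric equilibrium is unique, so the limit has $x>y$. ∎

### A.8 Proof of Proposition 6

For parts 1 and 2 it suffices to consider sequences $t\to\infty$ along which $\omega\to\omega_\infty\in[0,\infty]$. Put $F(\infty)=1$, and let $\theta$ be as in A.6.

**Step 1: An upper bound on the gap.** Consider, in any equilibrium, an agent facing skilled share $y$. Put $\pi=y/(k+y)$, so that $\rho-\pi=\theta(y)$.

Formula (A.1) does not require $(\star)$. It shows that a skilled agent's acceptance rule maximizes his value, which is therefore at least $\max\{\rho b,\pi a\}$. It also shows that an unskilled agent's value is at most $\max\{e,\pi d\}$. So the return to skill is at least
$$\min\big\{\rho d-e,\ \max\{(\rho-\pi)d,\ \pi(a-d)\}\big\}. \tag{A.5}$$

Fix $\epsilon\in(0,1)$. The inner maximum is at least $\epsilon\rho d$ if $\pi\le(1-\epsilon)\rho$, and at least $(1-\epsilon)\omega$ otherwise. Hence, uniformly over equilibria, both cutoffs have lower limit at least $F(\omega_\infty)$. This gives $\limsup\Gamma\le1-F(\omega_\infty)$.

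**Step 2: Part 1.** By Step 1 we may assume $F(\omega_\infty)<1$. Then $m\le a-d$ is bounded, so (M) eventually holds. Also $q\to0$.

Fix $y_1\in(F(\omega_\infty),1)$ and put $x_1=T_S(y_1)$. By (2) and $\omega\ge\rho m$, we have $R_S(y_1)\ge\theta(y_1)d$. The tail condition then gives $d(1-x_1)\to0$. Therefore
$$R_S(x_1)\le\omega+\rho d(1-x_1)\to\omega_\infty ,$$
and eventually $T_S(T_S(y_1))<y_1$.

So $T_S\circ T_S$ has a fixed point $y<y_1$, and $x=T_S(y)\ge x_1\to1$. Eventually $(x,y)$ is an SA equilibrium with gap at least $x_1-y_1$. Letting $y_1\downarrow F(\omega_\infty)$ completes part 1.

**Step 3: Part 2.** By Step 1 we may assume $\omega_\infty<\infty$, so $a/d\to1$. No return exceeds $\rho a$, so every equilibrium cutoff $y$ satisfies $1-y\ge1-F(\rho a)$. Thus
$$\theta(y)d\ge\rho^2kd\,(1-F(\rho a))\to\infty .$$
By (A.5) both returns diverge uniformly over equilibria. Both cutoffs tend to one, so $\Gamma\to0$.

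**Step 4: Part 3.** Here $\omega$ is eventually bounded, so (M) eventually holds and $q\to0$. Also $p_\sigma<1$ because $F(\omega)<1$, and $p_\sigma\to1$ because $R_\sigma(y)\to\infty$ for each $y<1$.

The function $J(z)=z-(1-F(z))/f(z)$ is nondecreasing. Indeed, with $g=f^{-1/2}$, it is locally Lipschitz and $J'=2[1-(1-F)gg']$ almost everywhere. Where $g'>0$, bounding $g$ below by its tangent gives $1-F\le1/(gg')$.

Choose $\bar\omega\in(\underline c,\bar c)$ above $\limsup\omega$. The function $(z-\bar\omega)(1-F(z))$ is positive on $(\bar\omega,\bar c)$ and tends to zero at $\bar c$. Its derivative $f(z)(\bar\omega-J(z))$ is therefore negative somewhere. So $J(z)>\bar\omega$ for all $z$ near $\bar c$.

Taking $z=C(p_\sigma)$ in (A.4), which does not need log-concavity, gives
$$\kappa_\sigma\ge\frac{f(z)(z-\omega)}{1-F(z)}>1$$
for both $\sigma$ and all large $t$. Since $q<p_S\le w$, cases (a) and (b) of Proposition 1 fail and case (c) holds. The unique symmetric equilibrium is $p_S$. It is fragile and differs from $q$, so Proposition 5 gives the statement about paths. ∎
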